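\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathfrak{i}}
\newcommand{\pq}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Convolution Idempotents with a Prescribed Zero-set\\ beyond Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siripuram and Osgood showed that, for a prime power $N$, an idempotent on $\Z_N$ has a prescribed set of zeros exactly when the support of its Fourier transform is a disjoint union of conforming digit-tables. We extend digit-tables to all $N$. When the prescribed zeros have orders of the form $p^aq^b$, we prove that the same description holds for every $N$ if and only if the set of orders satisfies an explicit condition on pairs. If the condition fails and $p,q\ge5$, then for large $N=p^mq^n$ no family of solutions that tile can take the place of the digit-tables. For two primes, a weighted description holds whenever the orders are closed under least common multiples. For any number of primes, we decide when the digit-table description holds for zero-sets of product form.
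\end{abstract}

\section{Introduction}
A signal $h:\Z_N\to\mathbb{C}$ is an \emph{idempotent} when its circular convolution with itself is again $h$. Its Fourier transform is then the indicator function of an index set $J\subseteq\Z_N$, so that
\[
h(n)=h_J(n)=\frac1N\sum_{z\in J}\omega_N^{zn},\qquad \omega_N=e^{2\pi i/N}.
\]
Whether $h_J(n)=0$ depends only on the greatest common divisor $(n,N)$. Siripuram and Osgood \cite{SO} therefore posed:
\begin{quote}
\emph{Problem $\Prob_N(\D)$}: For a set $\D$ of proper divisors of $N$, describe every $J$ such that $h_J(n)=0$ whenever $(n,N)\in\D$.
\end{quote}
For $N=p^M$ they proved that the solutions are the disjoint unions of \emph{conforming digit-tables}, and they left other $N$ open. For $N=p^mq^n$ and a single divisor, the problem is solved by a theorem of de Bruijn \cite{dB,LL}. With several divisors the solutions can be much less regular \cite{KLMS}.

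We determine exactly how far the theorem of \cite{SO} extends to two primes. The answer is in terms of the set $S=\{N/d:d\in\D\}$ of additive orders of the prescribed zeros. Suppose these orders have the form $p^aq^b$.
\begin{enumerate}
\item If $S$ is \emph{admissible}, a condition on pairs of orders given in Section~\ref{sec:orders}, then the solutions are the disjoint unions of conforming digit-tables. Every set of powers of one prime is admissible, and in that case we recover the theorem of \cite{SO}.
\item If $S$ is not admissible, this description fails for all large $N=p^mq^n$. If $p,q\ge5$, or if $S$ is closed under least common multiples, it fails even when all solutions that tile $\Z_N$ are allowed as pieces.
\item If $S$ is closed under least common multiples, a weighted description still holds, and it gives the least size of a nonempty solution.
\end{enumerate}
These are Theorems~\ref{thm:main} and~\ref{thm:closed} in Section~\ref{sec:two}. Theorem~\ref{thm:product} in Section~\ref{sec:product} treats any number of primes when $S$ has product form.

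We fix some notation. Throughout, $p$ and $q$ are distinct primes and $r$ is a prime. The set $S$ is a nonempty finite set of integers greater than $1$, its least common multiple is $L$, and $N$ is a multiple of $L$. We identify sets with their indicator functions. For $f:\Z_N\to\mathbb{Q}$ and $s\mid N$ put
\[
f[s]=\sum_{z}f(z)\,\omega_s^z .
\]
We say that $f$ \emph{vanishes at $s$} if $f[s]=0$. This means that the cyclotomic polynomial $\Phi_s$ divides $\sum f(z)X^z$. Thus $J$ is a \emph{solution} exactly when it vanishes on $S$.

As an illustration take $N=36$ and $\D=\{1,4,9\}$, so $S=\{4,9,36\}$. Theorem~\ref{thm:main} says that the solutions are the disjoint unions of six-point sets of two kinds:
\begin{equation}\label{eq:example}
\begin{aligned}
\{z_0,z_1\}+\{0,12,24\},&\qquad z_1\equiv z_0+2\pmod 4,\\
\{z_0,z_1,z_2\}+\{0,18\},&\qquad z_j\equiv z_0+3j\pmod 9.
\end{aligned}
\end{equation}

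\section{Two Motivating Problems}
\subsection{Sampling patterns of least size}
In the multicoset sampling scheme of \cite{SO}, the spectrum of the signal prescribes a zero-set, and a nonempty solution $J$ gives a sampling pattern of rate $|J|$. So one wants the smallest such $J$. Kiss, {\L}aba, Marshall and Somlai \cite{KLMS} study this minimum, $\mathsf{MIN}(S)$, taken over all $N$. They compare it with the least size $\mathsf{FIB}(S)$ of a ``fibered'' solution. For two primes they prove equality when $|S|\le3$, and they show that it can fail. Corollary~\ref{cor:min} gives equality for every two-prime $S$ closed under least common multiples.

\subsection{Multiple tilings}
A set $K$ \emph{tiles} $\Z_N$ if $1_J*1_K=1$ for some $J$. If $1_J*1_K$ is the constant $k$, we have a \emph{$k$-fold tiling}. The convolution is constant exactly when $J$ vanishes at every $s>1$ with $K[s]\ne0$. Splitting a multiple tiling into ordinary tilings is therefore a question about decomposing solutions. Corollary~\ref{cor:tiling} answers it for a basic family of tiles of $\Z_{p^mq^n}$.

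\section{The Orders of a Zero-set, and Vanishing Sums}\label{sec:orders}
Call $S$ \emph{closed} if it contains the least common multiple of any two of its elements. Equivalently, $\D$ is closed under greatest common divisors. Write $\pq{a,b}=p^aq^b$. A set $S$ of such numbers is \emph{admissible} if it is closed and, whenever $\pq{a_0,b_0},\pq{a,b}\in S$ with $a_0<a$ and $b_0<b$,
\begin{align}
\pq{a_0,b}\notin S\ &\Longrightarrow\ \pq{a,j}\in S\ \text{ for all } b_0\le j\le b,\label{eq:A1}\\
\pq{a,b_0}\notin S\ &\Longrightarrow\ \pq{i,b}\in S\ \text{ for all } a_0\le i\le a.\label{eq:A2}
\end{align}
For example, every product set $\{\pq{a,b}:a\in E_p,\ b\in E_q\}\setminus\{1\}$ is admissible, and so is $\{pq,p^2q,p^2q^2\}$. The sets $\{pq,p^2q^2\}$ and $\{p,p^2,p^2q^2\}$ are closed but not admissible.

The \emph{columns} are the prime powers $r^a>1$ dividing $N$. The \emph{digit} of $z\in\Z_N$ in column $r^a$ is the coefficient of $r^{a-1}$ in the base-$r$ expansion of $z \bmod r^a$. We write $x_a$ and $y_b$ for the digits in columns $p^a$ and $q^b$.

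For $d\mid N$, a \emph{cell of level $d$} is a residue class modulo $d$. It is specified by the digits in the columns dividing $d$. An \emph{$r$-fiber of level $d$} consists of the $r$ cells of level $d$ inside one cell of level $d/r$. The \emph{reduction} $f_d$ of a function $f$ assigns to each cell of level $d$ the sum of $f$ over that cell. If $u_C$ is the uniform probability distribution on a cell $C$ of level $d$, then $u_C[s]=0$ whenever $s\nmid d$.

For a set $\Lambda$ of columns put $\|\Lambda\|=\prod_{r^a\in\Lambda}r$. Let $S_\Lambda$ be the set of nonempty products of members of $\Lambda$ belonging to distinct primes. Let $\Lambda(f)$ be the set of columns at which $f$ vanishes. The following facts are classical.

\begin{lemma}\label{lem:basic}
Let $f:\Z_N\to\mathbb{Q}$ and $d\mid N$.
\begin{enumerate}[(i)]
\item For $r\mid d$, the reduction $f_d$ is constant on each $r$-fiber if and only if $f[s]=0$ for all $s\mid d$ with $s\nmid d/r$.
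\item Let $d=\pq{a,b}$ with $a,b\ge1$. Then $f[d]=0$ if and only if, inside each cell of level $\pq{a-1,b-1}$, the reduction $f_d$ has the form $\phi(x_a)+\psi(y_b)$.
\item If $d=\pq{a,b}>1$, $f\ge0$ and $f[d]=0$, then $f_d$ is a nonnegative combination of fibers.
\item If $f$ is integer-valued, then $\|\Lambda(f)\|$ divides $\sum_z f(z)$.
\end{enumerate}
\end{lemma}

Part (i) is Fourier inversion. Part (ii) is the two-prime case of the de Bruijn--R\'edei--Schoenberg theorem; see \cite[Proposition 2.2]{KLMS}. Part (iii) \cite{dB,LL} follows from (i) if $d$ is a prime power, and otherwise from (ii) on normalizing $\min\phi=0$. Part (iv) holds because $\Phi_{r^a}(1)=r$. We refer to these facts simply as (i)--(iv). Note that by (i), the digit in a column of $\Lambda(T)$ is equidistributed on the set $T$.

We also use the theorem of Coven and Meyerowitz \cite[Theorems A, B1, B2]{CM} in its cyclic form. A set $T\subseteq\Z_N$ tiles $\Z_N$ if
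\begin{equation}\label{eq:CM}
|T|=\|\Lambda(T)\|\quad\text{and}\quad T\text{ vanishes on }S_{\Lambda(T)}.
\end{equation}
Conversely, when $N=p^mq^n$, every tile satisfies \eqref{eq:CM}.

\section{Problem $\Prob_N(\D)$ for Two Primes}\label{sec:two}
\subsection{Digit-tables}
For one prime, a digit-table is assembled column by column, starting from the last. With several primes there is no single last column, and we let different parts of a table use different orders.

A \emph{step} $d\to d/r$ \emph{erases} the column $r^{v_r(d)}$, where $v_r(d)$ is the exponent of $r$ in $d$. The step is \emph{free} (for $S$) if every element of $S$ that divides $d$ also divides $d/r$. A \emph{table of level $d$} is a probability distribution, supported in one cell of level $d$, that is built by the following rules.
\begin{itemize}
\item \emph{Start.} A point mass is a table of level $N$.
\item \emph{Pass.} If $d\to d/r$ is free, a table of level $d$ is also a table of level $d/r$.
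\item \emph{Merge.} The average of $r$ tables of level $d$, one in each cell of an $r$-fiber, is a table of level $d/r$.
\end{itemize}
We regard the level and the construction as part of a table. A table of level $1$ is \emph{complete}. These definitions make sense for any $N$ and $S$.

\subsection{Conforming digit-tables}
A table \emph{conforms} to a set $\Lambda$ of \emph{pivot columns} if, in its construction, every step erasing a column of $\Lambda$ is a merge and every other step is a pass. Such a table is uniform on its support, and we identify it with that set. If its level is $d$, its size is $\|\Lambda'\|$, where $\Lambda'$ consists of the pivot columns not dividing $d$. A \emph{conforming digit-table} is a complete table that conforms to some $\Lambda$.

For $N=p^M$ this is the recursive structure of \cite[Lemma 3]{SO}, where our column $p^a$ has the number $a-1$. In \eqref{eq:example} the pivot columns are $4$ and $9$. The first kind of set is built along $36\to12\to4\to2\to1$, and the second along $36\to18\to9\to3\to1$.

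\begin{lemma}\label{lem:table}
If $\tau$ is a table of level $d$ in the cell $C$, then $\tau[s]=u_C[s]$ for all $s\in S$. In particular $\tau[s]=0$ when $s\in S$ and $s\nmid d$. A conforming digit-table $T$ with pivot set $\Lambda$ is a solution, has $\Lambda(T)=\Lambda$, and tiles $\Z_N$.
\end{lemma}
\begin{IEEEproof}
The first claim is clear for point masses. A merge preserves it, because the average of the $u_C$ over a fiber is the uniform distribution on their union $C'$. A pass from $C$ to $C'\supset C$ preserves it, because $u_C[s]$ and $u_{C'}[s]$ can differ only when $s\mid d$ and $s\nmid d/r$. Hence complete tables vanish on $S$.

Every pass in the construction of $T$ erases a column outside $\Lambda$, so it is also free for $S_\Lambda$. Therefore $T$ vanishes on $S_\Lambda$. As $|T|=\|\Lambda\|$, (iv) gives $\Lambda(T)=\Lambda$, and \eqref{eq:CM} holds.
\end{IEEEproof}

\subsection{Structure of the solutions}
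For $t=\pq{a_0,b_0}\in S$ define a set of columns
\[
H(t)=\{p^a:a>a_0,\ \pq{a,b_0}\in S\}\cup\{q^b:b>b_0,\ \pq{a_0,b}\in S\}.
\]
Call $(t,r)$ a \emph{base} if $t\in S$, $r\mid t$, and no element of $S$ divides $t/r$.

\begin{theorem}\label{thm:main}
Let the elements of $S$ have the form $p^aq^b$.
\begin{enumerate}[(a)]
\item Suppose $S$ is admissible, and let $N$ be any multiple of $L$. Then $J\subseteq\Z_N$ is a solution if and only if it is a disjoint union of conforming digit-tables. Each of these can be taken to have pivot set $H(t)\cup\{r^{v_r(t)}\}$ for some base $(t,r)$.
\item Suppose $S$ is not admissible, and let $N=p^mq^n$ be a sufficiently large multiple of $L$. Then some solution is not a disjoint union of conforming digit-tables. If $S$ is closed, or if $p,q\ge5$, there is a nonempty solution with no subset that is both a solution and a tile of $\Z_N$.
\end{enumerate}
\end{theorem}

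When $S=S_\Lambda$, the pivot set in (a) is always $\Lambda$. Indeed, $t$ must then be the least power of $r$ in $\Lambda$, and $H(t)=\Lambda\setminus\{t\}$. For $N=p^M$ every $S$ has this form, and (a) becomes the theorem of \cite{SO}.

The proof of (a) goes through a weighted version, which needs only closedness.

\begin{theorem}\label{thm:closed}
Let $S$ be a closed set of numbers $p^aq^b$, and let $N$ be any multiple of $L$. A nonnegative $f:\Z_N\to\mathbb{Q}$ vanishes on $S$ if and only if it is a nonnegative combination of complete tables. The tables can be chosen so that every merge starts from a level in $S$.
\end{theorem}

Sufficiency in Theorems~\ref{thm:main}(a) and~\ref{thm:closed} is contained in Lemma~\ref{lem:table}. For necessity we start from point masses and repeatedly regroup the tables of largest level. Suppose that
\[
f=\sum_\ell c_\ell\tau_\ell,
\]
where the $c_\ell$ are positive rationals and $\tau_\ell$ is a table of level $d_\ell$ in the cell $C_\ell$. Put
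\begin{equation}\label{eq:FG}
d=\max_\ell d_\ell,\qquad F=\sum_\ell c_\ell u_{C_\ell},\qquad G=\sum_{\ell:\,d_\ell=d}c_\ell u_{C_\ell}.
\end{equation}

\begin{lemma}\label{lem:regroup}
We have $F[s]=f[s]$ for $s\in S$, and $G[d]=F[d]$. If $G_d$ is a nonnegative combination of fibers, then the terms of level $d$ can be replaced by merges along those fibers without changing $f$.
\end{lemma}
\begin{IEEEproof}
The first identity is Lemma~\ref{lem:table}. The second holds because $d$ divides no smaller level.

Write $G_d=\sum_P\lambda_P1_P$, a sum over fibers $P$ with rational $\lambda_P>0$. The terms of level $d$ in a cell $C$ add up to $G_d(C)\bar\tau_C$, where $\bar\tau_C$ is a convex combination of tables. So all the terms of level $d$ add up to $\sum_P\lambda_P\sum_{C\in P}\bar\tau_C$. Now choose one table from each $\bar\tau_C$, $C\in P$, independently and according to the weights. The expected value of their merge is $|P|^{-1}\sum_{C\in P}\bar\tau_C$, which is therefore a convex combination of merges.
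\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:closed}]
Let $f\ge0$ vanish on $S$, and write it as a combination of point masses. Suppose the largest level is $d>1$. If $d\in S$, then $G[d]=f[d]=0$, so (iii) and Lemma~\ref{lem:regroup} let us merge all the terms of level $d$. If $d\notin S$, then by closedness the least common multiple of the elements of $S$ dividing $d$ is a proper divisor of $d$. So some step $d\to d/r$ is free, and we pass all the terms of level $d$. In both cases the largest level decreases, and it eventually reaches $1$.
\end{IEEEproof}

The tables obtained in this way may give different weights to different points. Admissibility lets us make the weights equal.

\begin{lemma}\label{lem:hook}
Let $S$ be admissible and $t\in S$. The support of every table $\sigma$ of level $t$ contains a table of level $t$ that conforms to $H(t)$.
\end{lemma}
\begin{IEEEproof}
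Let $t=\pq{a_0,b_0}$, and let $C$ be the cell of $\sigma$. Write $\sigma$ as a combination of point masses, and pass all columns of primes other than $p$ and $q$. We will keep $\sigma$ written as a positive combination of tables that conform to $H(t)$ and whose levels are multiples of $t$. In the notation \eqref{eq:FG}, the function $F$ is then supported in $C$, and $F[s]=\sigma[s]=0$ for all $s\in S$ with $s\nmid t$. It suffices to show that the largest level $d=\pq{a,b}$ can be lowered as long as $d\ne t$.

Suppose first that $\pq{a,b_0}$ and $\pq{a_0,b}$ both lie in $S$. Then $d\in S$, so $G[d]=0$ and $G_d$ is a nonnegative combination of fibers. These fibers lie in $C$. Hence a $p$-fiber can occur only if $a>a_0$, and then $p^a\in H(t)$. The same holds for $q$-fibers, so we may merge.

Next, if $\pq{a,b_0}\notin S$ and $d\to d/p$ is free, then $a>a_0$ and $p^a\notin H(t)$, so we may pass. We may likewise pass if $\pq{a_0,b}\notin S$ and $d\to d/q$ is free.

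In the remaining case $S$ contains some $\pq{a,j}$ with $j\le b$ and some $\pq{i,b}$ with $i\le a$, so again $d\in S$. By symmetry assume $\pq{a,b_0}\notin S$. Then $a>a_0$ and $b>b_0$, and \eqref{eq:A2} gives $\pq{i,b}\in S$ for $a_0\le i\le a$. Thus $q^b\in H(t)$, and $F[\pq{i,b}]=0$ for these $i$. The cell $C$ contains no $p$-fiber of level $\pq{a_0,b}$, so (iii) and (i) give $F[\pq{i,b}]=0$ for $i<a_0$ as well. By (i), $F_d$ is constant on $q$-fibers.

Consider a term of level $\pq{a',b'}$. If $b'<b$, its contribution to $F_d$ is constant on $q$-fibers. We cannot have $b'\ge b$ and $a'<a$. In that case the column $p^a\notin H(t)$ would have been passed at a level divisible by $d$, and such a step is not free because $d\in S$. All other terms have levels divisible by $d$, hence equal to $d$. So $G_d$ is constant on $q$-fibers, and we may merge along them.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
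Let $J$ be a nonempty solution. By Theorem~\ref{thm:closed} it contains the support of a complete table all of whose merges start in $S$. This table is not a point mass, so its construction ends with a merge $t\to t/r$, $t\in S$, followed only by passes. Those passes are free and end at level $1$, so $(t,r)$ is a base.

Replace each of the $r$ merged tables by the table given by Lemma~\ref{lem:hook}, and finish the construction as before. The result is a conforming digit-table $T\subseteq J$ with the stated pivot set. Since $J\setminus T$ is a solution, induction on $|J|$ completes the proof.
\end{IEEEproof}

Before proving (b) we draw three consequences. Say that a set $\Lambda$ of columns \emph{covers} $S$ if every $s\in S$ has a prime factor $r$ with $r^{v_r(s)}\in\Lambda$. By \cite[Proposition 3.2]{KLMS}, $\mathsf{FIB}(S)$ is the least $\|\Lambda\|$ over all covers.

\begin{corollary}\label{cor:min}
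If $S$ is a closed set of numbers $p^aq^b$, the least size of a nonempty solution is $\mathsf{FIB}(S)$, for every multiple $N$ of $L$.
\end{corollary}
\begin{IEEEproof}
If $\Lambda$ covers $S$, the points whose digits outside $\Lambda$ are zero form a solution of size $\|\Lambda\|$, by (i). Conversely, a nonempty solution contains the support of a complete table $\tau$. For $z$ in that support, let $\Lambda_z$ be the set of columns merged on the way from $z$ to $\tau$. The step at which a given $s\in S$ stops dividing the level is not free, so $\Lambda_z$ covers $S$. Thus $\tau(z)=1/\|\Lambda_z\|\le1/\mathsf{FIB}(S)$, and the support has at least $\mathsf{FIB}(S)$ points.
\end{IEEEproof}

\begin{corollary}
If $S$ is admissible, the sizes of the solutions, as $N$ ranges over the multiples of $L$, are exactly the nonnegative integer combinations of the numbers $r\|H(t)\|$, where $(t,r)$ is a base.
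\end{corollary}
\begin{IEEEproof}
Every size has this form by Theorem~\ref{thm:main}(a). Given a base, apply Lemma~\ref{lem:hook} to $u_C$, a table built by merges alone, for each cell $C$ of an $r$-fiber of level $t$. Merging and then passing gives a solution of size $r\|H(t)\|$ in $\Z_L$. Any sum of these solutions is the reduction of a subset of $\Z_N$ when $N$ is large.
\end{IEEEproof}

\begin{corollary}\label{cor:tiling}
Let $N=p^mq^n$, and let $K$ consist of the points whose digits in a nonempty set $\Lambda$ of columns are zero. Every $k$-fold tiling by $K$ is a disjoint union of $k$ tilings.
\end{corollary}
\begin{IEEEproof}
The orders $s>1$ with $K[s]\ne0$ form the admissible set $S_\Lambda$. Each digit-table in Theorem~\ref{thm:main}(a) has size $\|\Lambda\|=N/|K|$, so its convolution with $1_K$ is $1$.
\end{IEEEproof}

\subsection{Zero-sets that are not admissible}
We now prove Theorem~\ref{thm:main}(b), so let $N=p^mq^n$. Write $S(d)$ for the set of elements of $S$ dividing $d$.

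Our examples are first built as weights. Let $s\mid L$, and let $f\ge0$ be a nonzero rational-valued function on $\Z_s$ that vanishes on $S(s)$. Clear denominators, and take $f(z\bmod s)$ points from each class $z$ modulo $L$. This is possible once $N$ is large. The resulting set $J$ has reduction $J_s$ proportional to $f$. It is a solution, since periodicity makes it vanish at every divisor of $L$ that does not divide $s$. We call $J$ a \emph{lift} of $f$.

We need one lemma about tiles and one that supplies a rigid solution.

\begin{lemma}\label{lem:tile}
Let $T$ tile $\Z_N$ and put $\Lambda=\Lambda(T)$. Suppose that $T[s]=0$, where $s=\pq{a,b}$ with $a,b\ge1$, and that $q^b\notin\Lambda$. Then $p^a\in\Lambda$. Moreover, let $C$ be a cell of level $s$ whose $p$-fiber contains a cell disjoint from $T$. Then $q^k$ divides $|T\cap C|$, where $k=|\{j>b:q^j\in\Lambda\}|$.
\end{lemma}
\begin{IEEEproof}
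By \eqref{eq:CM} and Theorem~\ref{thm:main}(a) applied to $S_\Lambda$, the set $T$ is a single conforming digit-table with pivot set $\Lambda$. Each table in its construction is the intersection of $T$ with the cell of that table. By Lemma~\ref{lem:table} and (iv), such a table vanishes at the columns of $\Lambda$ not dividing its level, and at no other column. In particular, none of them vanishes at $q^b$.

Fix $z\in T$ and follow the tables containing $z$ through the construction. Let $T'$ be the first whose level divides $\pq{a-1,b-1}$, and let $T''$ be the one before it. By (ii), $T'[s]=0$. The step from $T''$ to $T'$ erases $q^b$ or $p^a$.

If it erases $q^b$, it is a pass, so $y_b$ is constant on $T'$. By (iii), $T'_s$ is a combination of $p$-fibers. Hence $T'[p^a]=0$ and $p^a\in\Lambda$. In this case $z$ cannot lie in a cell $C$ as in the statement.

If it erases $p^a$, it cannot be a pass, since the same reasoning would give $T'[q^b]=0$. So again $p^a\in\Lambda$. Here $T''$ has level $\pq{a,b'}$ with $b'<b$. If $z\in C$, then $T\cap C$ is the part of $T''$ in one class modulo $q^b$. By (i), this part still vanishes at every $q^j\in\Lambda$ with $j>b$. Now apply (iv).
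\end{IEEEproof}

Let $e=\pq{a',b'}$ be such that $S(e)$ is closed or empty. Put
\[
B=\{j:q^j\in S(e)\},\qquad A=\{i:\pq{i,j}\in S(e)\text{ for some }j\notin B\}.
\]
Neither set contains $0$. Let $Z$ be the set of cells of level $e$ with $x_i=0$ for $i\notin A$ and $y_j=0$ for $j\notin B$.

\begin{lemma}\label{lem:box}
A nonnegative rational-valued function on $Z$ vanishes on $S(e)$ if and only if it is constant.
\end{lemma}
\begin{IEEEproof}
Every $\pq{i,j}\in S(e)$ has $i\in A$ or $j\in B$, so constants vanish on $S(e)$ by (i). For the converse we use the following observation.
\begin{quote}
$(\ast)$ Let $g\ge0$ be supported in the cells of $Z$. Let $i\ge1$, and let $j_0\notin B$ with $0\le j_0\le b'$. If $g[\pq{i,j}]=0$ for $j=j_0$ and for all $j>j_0$ in $B$, then $g_{\pq{i,b'}}$ is independent of $x_i$.
\end{quote}
Indeed, the support of $g_{\pq{i,j_0}}$ contains no $q$-fiber, so this reduction is independent of $x_i$ by (iii). The property carries over from $\pq{i,j-1}$ to $\pq{i,j}$, by (i) if $j\in B$, and because $y_j=0$ otherwise. The same argument proves $(\ast)$ with the roles of $p,B$ and $q,A$ exchanged as appropriate, that is, with $x$ and $y$ interchanged and $A$ in place of $B$.

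Now let $g$ vanish on $S(e)$. By (i), $g_{\pq{0,b'}}$ is uniform over the permitted $y$-digits. Closedness lets us apply $(\ast)$ to every $i\in A$. Induction on $i$ then shows that $g_{\pq{i,b'}}$ is uniform over the permitted digits for all $i\le a'$.
\end{IEEEproof}

\subsubsection{$S$ is closed, and some pair lacks both corners}
Suppose that $t=\pq{a_0,b_0}$ and $s=\pq{a,b}$ lie in $S$, with $a_0<a$ and $b_0<b$, and that neither $\pq{a_0,b}$ nor $\pq{a,b_0}$ does. By closedness,
\begin{equation}\label{eq:case1}
\pq{i,b}\notin S\quad(i\le a_0),\qquad \pq{a,j}\notin S\quad(j\le b_0).
\end{equation}
We may therefore assume that $t$ is minimal in $S$ under divisibility.

Take an $r$-fiber $C_0,\dots,C_{r-1}$ of level $t$ in $\Z_s$. Let $f$ spread mass $1$ evenly over $C_0\cap\{x_a=0\}$, and mass $1$ evenly over each $C_\ell\cap\{y_b=0\}$, $\ell\ge1$. For $\ell\ge1$ this distribution has the same value as $u_{C_\ell}$ at $\pq{i,j}$ if $j<b$, since the reductions agree. It also has the same value if $i>a_0$, since both reductions are independent of $x_i$. By \eqref{eq:case1} this covers all of $S(s)$. The cell $C_0$ is treated symmetrically. Finally $\sum_\ell u_{C_\ell}$ is uniform on a cell of level $t/r$, so it vanishes on $S(s)$ by the minimality of $t$. Hence $f$ vanishes on $S(s)$.

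Let $T$ be a nonempty solution inside a lift of $f$. It meets every $C_\ell$, because $T[t]=0$. By (iii), $T_s$ consists of $q$-fibers in $C_0$ and of $p$-fibers elsewhere. So $y_b$ is equidistributed on $T\cap C_0$ and is zero on the rest of $T$, which gives $T[q^b]\ne0$. In the same way $T[p^a]\ne0$. By Lemma~\ref{lem:tile}, $T$ is not a tile.

\subsubsection{$S$ is closed, and no pair lacks both corners}
By symmetry, suppose that \eqref{eq:A1} fails for $t=\pq{a_0,b_0}$ and $s=\pq{a,b}$. Then $\pq{a_0,b}\notin S$, $\pq{a,b_0}\in S$, and $\pq{a,c}\notin S$ for some $b_0<c<b$. By closedness, $S$ contains no $\pq{i,b}$ with $i\le a_0$ and no $\pq{i,c}$ with $i\le a$. So \eqref{eq:A1} still fails when $a$ is lowered to the least $i$ with $\pq{i,b}\in S$. Do this, and then take $c$ as large as possible. We now have
\begin{equation}\label{eq:case2}
\pq{i,b}\notin S\ \ (i<a),\qquad \pq{i,c}\notin S\ \ (i\le a),\qquad \pq{a,j}\in S\ \ (c<j\le b).
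\end{equation}

Form $Z$ for $e=\pq{a-1,c-1}$. It has at least two cells, because $t\in S(e)$. Fix $C_0\in Z$. Define $f$ on $\Z_s$ by spreading mass $1$ evenly over each of the sets
\[
C_0\cap\{x_a=0,\ y_c=1\ \text{ or }\ x_a\ne0,\ y_c=0\},\qquad C\cap\{y_c=y_b=0\}\quad(C\in Z,\ C\ne C_0).
\]
Each of these distributions agrees with the corresponding $u_C$ at every $\pq{i,j}\in S(s)$. For $j<c$ the reductions agree, and $j=c$ does not occur. For $c<j<b$ both reductions are independent of $y_j$. For $j=b$ we have $i=a$, and both are independent of $y_b$ (in $C_0$) or of $x_a$ (elsewhere). With Lemma~\ref{lem:box}, this shows that $f$ vanishes on $S(s)$.

Suppose a lift of $f$ contains a solution $T$ that tiles, and put $\Lambda=\Lambda(T)$. By Lemma~\ref{lem:box}, $T$ has the same number $\lambda>0$ of points in each cell of $Z$. Let $c<j\le b$. By \eqref{eq:case2} and (ii), $T\cap C_0$ vanishes at $\pq{a,j}$. The support of its reduction at that level contains no $p$-fiber, so the reduction is independent of $y_j$. Thus each cell of level $\pq{a,c}$ in $C_0$ shares its points of $T$ equally among its $q^{b-c}$ cells of level $s$.

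Since $y_b=0$ on the rest of $T$, we get $q^b\notin\Lambda$. Lemma~\ref{lem:tile} now gives $p^a\in\Lambda$ and
\[
q^{\,b-c+k}\mid\lambda,\qquad k=|\{j>b:q^j\in\Lambda\}|.
\]
Outside $C_0$ the reduction $T_s$ consists of $p$-fibers. As $p^a\in\Lambda$, the digit $x_a$ must then be equidistributed on $T\cap C_0$ too. So exactly $\lambda/p$ points of $T$ have $y_c=1$, while at least $\lambda$ have $y_c=0$. Hence $q^c\notin\Lambda$.

Let $k'=|\{j<c:q^j\in\Lambda\}|$. Since $T_e=\lambda1_Z$, (iv) shows that $q^{k'}$ divides $|Z|$. Therefore $q^{k'+b-c+k}$ divides $|T|=\lambda|Z|$. But $\Lambda$ contains at most $k'+(b-c-1)+k$ powers of $q$, which contradicts $|T|=\|\Lambda\|$.

\subsubsection{$S$ is not closed}
Let $s=\pq{a,b}$ be the smallest number outside $S$ that is the least common multiple of two elements of $S$. A step that is free for $S$ is free for $S\cup\{s\}$, so every complete table vanishes at $s$. On the other hand, let $\mathfrak c_s(z)=\sum_{j\in\Z_s^\times}\omega_s^{jz}$ be Ramanujan's sum. The nonnegative integer-valued function $s+\mathfrak c_s$ vanishes at every divisor of $s$ except $1$ and $s$, and it does not vanish at $s$. Its lifts are solutions that are not combinations of complete tables. This proves the first assertion of (b) for all $p,q$. It also shows that Theorem~\ref{thm:closed} requires closedness.

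Now let $p,q\ge5$. The set $S$ contains some $\pq{a,j}$ with $j<b$ and some $\pq{i,b}$ with $i<a$. By the choice of $s$, any least common multiple of two elements of $S$ that properly divides $s$ lies in $S$. In particular we can form $A$, $B$ and $Z$ for $e=\pq{a-1,b-1}$.

Call $p$ \emph{rigid} if $\pq{a,j}\in S$ for some $j<b$ outside $B$. Call $q$ \emph{rigid} if $\pq{i,b}\in S$ for some $i<a$ outside $A$. If $p$ is not rigid, then $B\ne\emptyset$ and $\pq{a,\beta}\in S$ for $\beta=\max B$. If $q$ is not rigid, then $A\ne\emptyset$ and $\pq{\alpha,b}\in S$ for $\alpha=\max A$.

We define $f$ on $\Z_s$ by placing in each $C\in Z$ a $p\times q$ probability array $\pi_C(x_a,y_b)$. All the arrays will have the same $x_a$-marginal, uniform if $p$ is rigid, and the same $y_b$-marginal, uniform if $q$ is rigid. Such an $f$ vanishes on $S(e)$ by Lemma~\ref{lem:box}. It vanishes at each $\pq{a,j}\in S(s)$, because its reduction is independent of $x_a$ if $p$ is rigid and of $y_j$ otherwise. The orders $\pq{i,b}$ are handled in the same way. So $f$ can be lifted.

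Suppose the lift contains a solution $T$ that tiles. By Lemma~\ref{lem:box}, $T$ has the same number $\lambda$ of points in each $C\in Z$. Since $|T|$ divides $N$, the number $\lambda$ is odd. Let $\rho_C$ be the distribution of $(x_a,y_b)$ on $T\cap C$, with marginals $\mu_C$ and $\nu_C$. Its entries are multiples of $1/\lambda$, and it is zero wherever $\pi_C$ is.

If $p$ is rigid, then $\mu_C$ is uniform by $(\ast)$. If not, then $\mu_C$ does not depend on the digit $y_\beta$ of $C$. To see this, fix the other digits of $C$. By (ii) at $\pq{a,\beta}$ we have $\mu_C(x_a)=\phi(x_a)+\psi(y_\beta)$, and $\psi$ is constant because each $\mu_C$ has sum $1$. Likewise $\nu_C$ is uniform if $q$ is rigid, and otherwise it does not depend on $x_\alpha$. We now choose the arrays.

\emph{Both primes are rigid.} Let every $\pi_C$ be the uniform array, altered by $\pm1/pq$ in a checkerboard pattern on a $2\times2$ block. This array has a zero entry. Since $T[p^a]=T[q^b]=0$, \eqref{eq:CM} gives $T[s]=0$. By (ii), $\rho_C$ has the form $\phi(x_a)+\psi(y_b)$. Its marginals are uniform, so $\rho_C$ is uniform, which contradicts the zero entry.

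\emph{Exactly one prime is rigid.} The facts above are symmetric in $p$ and $q$, so let it be $p$. Put $k=1+(x_\alpha\bmod3)$. Let $\pi_C$ have mass $1/(2p)$ at $(0,0)$, at $(0,k)$, and at the two points $(1,j)$ with $j\in\{1,2,3\}\setminus\{k\}$. Let it have mass $1/p$ at $(i,4)$ for each $i\ge2$.

Take three cells of $Z$ that differ only in $x_\alpha=0,1,2$. They have a common marginal $\nu$. Since each $\mu_C$ is uniform, the supports force $\nu(j)+\nu(j')=1/p$ for all distinct $j,j'\in\{0,1,2,3\}$. Hence $\nu(0)=1/(2p)$, which is impossible for odd $\lambda$.

\emph{Neither prime is rigid.} Let $\pi_C$ be uniform on $\{(0,1),(1,0)\}$ if $x_\alpha=y_\beta=0$, and uniform on $\{(0,0),(1,1)\}$ otherwise. Take four cells of $Z$ that differ only in $x_\alpha,y_\beta\in\{0,1\}$. On them we can write $\mu_C(0)=\mu_{x_\alpha}$ and $\nu_C(0)=\nu_{y_\beta}$. The supports force
\[
\mu_0=\nu_1=\mu_1=\nu_0=1-\mu_0 .
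\]
Hence $\mu_0=1/2$, which is again impossible. This completes the proof of Theorem~\ref{thm:main}.

\section{Product Zero-sets for Any Number of Primes}\label{sec:product}
Let $N$ be arbitrary. For each prime $r$ choose a nonempty set $E_r\subseteq\{0,\dots,v_r(N)\}$, and let
\begin{equation}\label{eq:product}
S=\{s>1: v_r(s)\in E_r\text{ for all }r\}.
\end{equation}
When $N$ is a prime power, every $S$ has this form. Call $r$ \emph{gapped} if $E_r$ is not of the form $\{0,1,\dots,c\}$.

\begin{theorem}\label{thm:product}
For $S$ as in \eqref{eq:product}, the solutions in $\Z_N$ are exactly the disjoint unions of conforming digit-tables if and only if at most two primes are gapped.
\end{theorem}
\begin{IEEEproof}
For sufficiency, let $p$ and $q$ include the gapped primes. Put $K=\prod_{r\ne p,q}r^{\max E_r}$ and $S'=\{\pq{a,b}:a\in E_p,\ b\in E_q\}\setminus\{1\}$. It is enough to find one conforming digit-table in each nonempty solution $J$.

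The set $J$ vanishes at $s'k$ for all $s'\in S'$ and $k\mid K$. By Fourier inversion on $\Z_K$, its part in each class modulo $K$ vanishes on $S'$. By Theorem~\ref{thm:main}(a), each nonempty part contains a conforming digit-table for $S'$ (take a single point if $S'$ is empty). Omit from its construction the passes that erase columns dividing $K$. The remaining passes are free for $S$, so we have a conforming table of level $K$ for $S$.

If $0\notin E_p\cap E_q$, no element of $S$ divides $K$, and we pass down to level $1$. Otherwise $J$ is equidistributed modulo $K$, so all the parts are nonempty. In this case $S'=S_\Lambda$ for some $\Lambda$, and all $K$ tables conform to $\Lambda$. We merge them down to level $1$.

For necessity, choose three gapped primes $r_1,r_2,r_3$, including one with $0\notin E_r$ if there is such a prime. Let $a_k$ be the least positive element of $E_{r_k}$ with $a_k-1\notin E_{r_k}$. Let $\xi_k$ be the digit in column $r_k^{a_k}$. Let $\eta_k$ be the digit in column $r_k^{a_k-1}$ if $0\in E_{r_k}$, and the constant $0$ otherwise. With indices modulo $3$, let $\epsilon_k$ be the indicator of $\{\xi_{k+1}=0,\ \xi_{k+2}\ne0\}$. These three events are disjoint.

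Define $J$ by requiring $\eta_k=\epsilon_k$ for $k=1,2,3$, and, for each further prime $r$ with $0\notin E_r$, a zero digit in column $r^{\min E_r}$. Then $0\in J$. We have
\[
\prod_k1_{\eta_k=\epsilon_k}=\prod_k1_{\eta_k=0}+\sum_k\epsilon_k\,(1_{\eta_k=1}-1_{\eta_k=0})\prod_{l\ne k}1_{\eta_l=0}.
\]
This writes $1_J$ as a sum of four terms, and the value of each term at $s\in S$ factors over the primes. In the $k$th term of the sum, the factor for $r_k$ can be nonzero only at the exponent $a_k-1$ if $0\in E_{r_k}$, and only at the exponent $0$ if $0\notin E_{r_k}$. In both cases that exponent is outside $E_{r_k}$, so the term vanishes at $s$. The first term can be nonzero at $s$ only if $v_{r_k}(s)=0$ for all $k$. Then every $E_r$ contains $0$, no further digit is restricted, and the other factors force $s=1$. So $J$ is a solution.

Suppose that $J$ contains the support of a complete table. Call the columns $r_k^{a_k}$ and the further restricted columns \emph{special}. Follow any point $z$ of the support through the construction. When the first special column is erased, the level still has exponent at least $\min E_r$ at every prime $r$. So this step is not free, and it is a merge. The column therefore carries one of the digits $\xi_k$, say $\xi_3$.

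On the merged table $\xi_3$ takes all values, while $\xi_1$, $\xi_2$, $\epsilon_1=\eta_1$ and $\epsilon_2=\eta_2$ are constant. This forces $\xi_2\ne0$ and $\xi_1=0$. Thus $\epsilon_3(z)=1$ for every $z$ whose first erased special column is that of $\xi_3$. In particular $\eta_3(z)=1$, so $0\in E_{r_3}$.

It follows that the step erasing the second special column for $z$ is not free either. It is a merge in the column of $\xi_1$ or $\xi_2$. Every point of this second merged table had the column of $\xi_3$ erased first, so $\epsilon_3=1$ on the whole table. But then neither $\xi_1$ nor $\xi_2$ takes all values on it, a contradiction.
\end{IEEEproof}

\subsection*{Additional comments}
Some restriction on the primes is needed in the last assertion of Theorem~\ref{thm:main}(b). Take $q\le3$ and the non-closed set $S=\{p,p^2,pq\}$. A nonempty solution has the same number $k$ of points in each class modulo $p^2$. Also, the number $w(y)$ of its points with $y_1=y$ is the same in each class modulo $p$. Round the numbers $w(y)/k$ up or down to integers $w'(y)$ with sum $p$. For any set $Y$ of values of $y_1$ we have $w'(Y)\le\lceil w(Y)/k\rceil$, since $Y$ or its complement has at most one element. Within a class modulo $p$, the points with $y_1\in Y$ meet at least $\lceil w(Y)/k\rceil$ classes modulo $p^2$. Hall's theorem therefore selects a complete residue system modulo $p^2$ with the counts $w'$. It is a solution and a tile, so here all solutions split into tiles.

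We have not classified the exceptions of this kind for the primes $2$ and $3$, nor the non-product zero-sets with three or more primes. Largeness of $N$ in (b) is also needed: for $N=pq$ and $S=\{p,q\}$, the only nonempty solution is $\Z_N$.

Besides \cite{SO}, the closest earlier work is \cite{KLMS}. It contains a multiscale de Bruijn--R\'edei--Schoenberg theorem in terms of long fibers, further special cases of $\mathsf{MIN}=\mathsf{FIB}$, and a theorem on unsupported divisors that gives the first assertion of Lemma~\ref{lem:tile}. The zero-set problem for a product of two primes was considered in \cite{RSO}. For one prime, conforming digit-tables are the $p$-homogeneous trees of \cite{FFS}. For two primes, the recursive structure of a single tile is implicit in \cite{CM}, whereas Theorem~\ref{thm:main}(a) decomposes solutions of any size. The recent preprints \cite{SW,FK} show that spectral sets in $\Z_{p^mq^n}$ tile. We do not use this, but it allows ``tile'' to be replaced by ``spectral set'' in Theorem~\ref{thm:main}(b).

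Two of our examples are adapted from physics. The last array in Section~\ref{sec:two} is the Popescu--Rohrlich box \cite{PR}. The equations $\eta_k=\epsilon_k$ are the three-party process without causal order studied by Baumeler and Wolf \cite{BW} and attributed to Ara\'ujo and Feix. In that language, the case $S=\{p^2,q^2,p^2q^2\}$ of Theorem~\ref{thm:closed} corresponds to the known fact that classical two-party processes are mixtures of causally ordered ones \cite{OCB}. To our knowledge, the admissibility criterion and the three theorems in the generality stated here are new.

\end{document}
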